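# A Short Proof of Full Support for Stick-Breaking Priors on Correlation Functions over Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** Porcu, Bissiri, Tagle, Soza and Quintana obtain a prior on geodesically isotropic correlation functions by assigning stick-breaking weights to the Schoenberg expansion. They show that the prior has full support under uniform convergence, provided the stick proportions are independent, each has support $[0,1]$, and they exhaust the stick almost surely. We give a short geometric proof under the same assumptions, for spheres of every finite dimension and for the Hilbert sphere. Removing one term from the random series shows that its support contains certain line segments, and these segments generate every finite mixture of the basis functions. No approximation error has to be estimated. Separately, an example with two sampling sites shows that the same authors' theorem on Lipschitz continuity of the posterior needs additional assumptions.

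**Keywords:** convex hull, correlation function, nonparametric Bayes, spheres, stick-breaking, topological support.

## 1 Introduction

Statistical models for global data require correlation functions that are valid on the sphere. When no parametric family is trusted, a Bayesian analysis calls for a prior that gives positive probability to every neighborhood of every such function.

### 1.1 Context and State of the Art

By Schoenberg (1942), the continuous correlation functions that depend only on the great circle distance are the countable mixtures of a fixed sequence of functions $e_0,e_1,\dots$. Porcu et al. (2021) draw the mixing weights by stick-breaking. Their main result, Theorem 1, states that the prior has full support in the sup norm when the proportions are independent, have support $[0,1]$, and exhaust the stick. This paper is about the proof of that result.

The shortest earlier route known to us passes through the infinite simplex of weights, in three steps:

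1. Show that the map from the first $k$ proportions to the first $k$ weights is continuous and reaches every admissible vector.
2. Deduce that the weights have full support on the infinite simplex in the product topology.
3. Show that coordinatewise convergence in the simplex forces uniform convergence of the mixtures. This requires control of the infinitely many remaining weights, by Scheffé's lemma or a tail estimate.

The first two steps are textbook material (Ghosal and van der Vaart, 2017, Chapter 3). The third is Lemma 2 in the supplement to Porcu et al. (2021), as described in their main text; we have not consulted the supplement itself. None of these results is used below.

### 1.2 Supports of Stick-Breaking Priors: Literature Review

Ishwaran and James (2001) give a general treatment of stick-breaking priors. Bissiri and Ongaro (2014) characterize full weak support for species sampling priors, and Gil-Leyva et al. (2026) give sufficient conditions when the proportions form a Markov chain. In those models the atoms are random, whereas here each weight is attached to a prescribed function. Alegría et al. (2021) establish a support theorem for matrix-valued covariance functions on spheres.

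Our argument borrows two ideas. The first is the recursion obtained by splitting off the first piece of the stick, which Sethuraman (1994) used for the Dirichlet process. Hjort (2000) applies it to moments and simulation for general i.i.d. proportions, and treats the support by a different argument. The second idea is that the support of the solution of a random affine equation is invariant under the affine maps involved. This is familiar from self-similar measures (Hutchinson, 1981) and stochastic recurrence equations (Buraczewski et al., 2016). We apply it to a recursion that changes from one step to the next.

### 1.3 Our Contribution

(a) **A direct proof of full support.** Let $S_n$ be the support of the random series started at index $n$. Under the assumptions above, $S_n$ contains the segment from $e_n$ to any point of $S_{n+1}$. The theorem follows because a simplex is the union of the segments from one vertex to the opposite face.

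(b) **A caveat on the posterior.** Porcu et al. (2021) state one other theorem, on Lipschitz continuity of the posterior in the data. It cannot be reproved as stated, since it fails for two sites and $\mathrm{Beta}(1,1/2)$ proportions.

Section 2 collects the background. Section 3 introduces the prior and states the support theorem, and Section 4 states the result on the posterior. Section 5 concludes. Complete proofs are in the Supplementary Material at the end of this paper.

## 2 Mathematical Background

### 2.1 Correlation Functions on Spheres and Their Spectral Representation

Let $\mathbb S^d$ be the unit sphere of $\mathbb R^{d+1}$, with great circle distance $\theta(\mathbf x,\mathbf y)=\arccos(\mathbf x^\top\mathbf y)$. The class $\Psi_d$ consists of the continuous functions $\psi:[0,\pi]\to\mathbb R$ with $\psi(0)=1$ such that the matrix $(\psi(\theta(\mathbf x_i,\mathbf x_j)))_{i,j}$ is positive semidefinite for every finite set of points of $\mathbb S^d$. Set $\Psi_\infty=\bigcap_{d\ge 1}\Psi_d$.

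We regard these classes as subsets of the separable Banach space $C[0,\pi]$, with norm $\|\psi\|_\infty=\sup_\theta|\psi(\theta)|$. They are closed, since the defining conditions are preserved by uniform limits.

Fix $d\in\{1,2,\dots\}\cup\{\infty\}$. For $n\ge0$, put

$$
e_n(\theta)=
\begin{cases}
c_n^{(d-1)/2}(\cos\theta), & d<\infty,\\
(\cos\theta)^n, & d=\infty,
\end{cases}
$$

where $c_n^\lambda$ is the Gegenbauer polynomial normalized by $c_n^\lambda(1)=1$. For $d=1$ this means $e_n(\theta)=\cos n\theta$. In every case $\|e_n\|_\infty=1$. The prior is built on the representation of Schoenberg (1942); see also Gneiting (2013):

$$
\Psi_d=\Big\{\sum_{n\ge0}b_ne_n:\ b_n\ge0,\ \sum_{n\ge0}b_n=1\Big\}. \tag{1}
$$

Each series in (1) is the uniform limit of its partial sums, rescaled to have total weight one. As $\Psi_d$ is closed, it is therefore a closed convex hull:

$$
\Psi_d=\overline{\operatorname{conv}}\,\{e_0,e_1,\dots\}. \tag{2}
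$$

### 2.2 Supports

For a random element $X$ of a separable metric space, $\operatorname{supp}(X)$ is the set of points whose open neighborhoods all have positive probability under the law of $X$. We use two immediate consequences of this definition.

**(S1)** *The support is closed and nonempty.* Its complement is the union of all open null sets. By separability it is a countable union of such sets, and so is null.

**(S2)** *If $U,V$ are independent, $g$ is continuous, $u\in\operatorname{supp}(U)$ and $v\in\operatorname{supp}(V)$, then $g(u,v)\in\operatorname{supp}(g(U,V))$.* The preimage of a neighborhood of $g(u,v)$ contains a product of neighborhoods of $u$ and $v$, which has positive probability by independence.

## 3 The Support of the Stick-Breaking Prior

### 3.1 Defining the Prior

Let $W_0,W_1,\dots$ be independent random variables with values in $[0,1]$. Following Porcu et al. (2021), define

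$$
B_j=W_j\prod_{i=0}^{j-1}(1-W_i),\qquad \psi^{(B)}=\sum_{j\ge0}B_je_j, \tag{3}
$$

where empty products equal one. Their condition for exhausting the stick is

$$
\sum_{j\ge0}\log\mathbb E(1-W_j)=-\infty. \tag{4}
$$

Starting the same construction at index $n$ gives

$$
X_n=\sum_{j\ge n}W_j\prod_{i=n}^{j-1}(1-W_i)\,e_j,\qquad X_0=\psi^{(B)}.
$$

The coefficients are nonnegative and telescope:

$$
\sum_{j=n}^{m}W_j\prod_{i=n}^{j-1}(1-W_i)=1-\prod_{i=n}^{m}(1-W_i)\le1. \tag{5}
$$

Thus the series always converges in $C[0,\pi]$. As the limit of its partial sums, $X_n$ is a measurable function of $(W_j)_{j\ge n}$. Splitting off the first term yields

$$
X_n=W_ne_n+(1-W_n)X_{n+1},\qquad\text{with $W_n$ independent of $X_{n+1}$.} \tag{6}
$$

### 3.2 Full Support

**Theorem 1** (Porcu et al., 2021, Theorem 1). *Let $d\in\{1,2,\dots\}\cup\{\infty\}$. Suppose that $W_0,W_1,\dots$ are independent, that each has support $[0,1]$, and that (4) holds. Then $\psi^{(B)}\in\Psi_d$ almost surely, and*

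$$
\operatorname{supp}(\psi^{(B)})=\Psi_d
$$

*in the sup norm. In particular, $P(\|\psi^{(B)}-\psi\|_\infty<\varepsilon)>0$ for all $\psi\in\Psi_d$ and $\varepsilon>0$.*

The proof, in Part A of the Supplementary Material, consists of one application of (S2) to (6) and a finite induction. The $W_n$ may have different laws and may have atoms, including at $0$ and $1$.

The argument never compares the random weights with the coefficients of a target function. Of the three steps in Section 1.1, all that remains is the description of a simplex as a union of segments. There is no tail estimate, because the only fact needed about the series beyond a given index is that its support is nonempty.

The sphere enters only through (2). Under the same assumptions on the $W_n$, the proof shows that

$$
\operatorname{supp}\Big(\sum_{n\ge0}B_ne_n\Big)=\overline{\operatorname{conv}}\,\{e_0,e_1,\dots\}
$$

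for any bounded sequence $(e_n)$ in a separable Banach space. Taking the unit vectors of $\ell^1$ gives full support of the weights on the infinite simplex. The intermediate result of the usual route is thus a special case.

## 4 On Lipschitz Continuity of the Posterior

This section is independent of Theorem 1. Suppose that, given $B$, a centered Gaussian field with unit variance and correlation function $\psi^{(B)}$ is observed at finitely many distinct sites. Write $f(\mathbf z;B)$ for the density of the observations, and $M(\mathbf z)=\mathbb E f(\mathbf z;B)$. When $0<M(\mathbf z)<\infty$, the posterior $\mathbb P^{\mathbf z}$ has density $p_{\mathbf z}=f(\mathbf z;B)/M(\mathbf z)$ with respect to the prior. The Hellinger distance between two posteriors is given by

$$
d_H(\mathbb P^{\mathbf z},\mathbb P^{\mathbf y})^2=2-2\,\mathbb E\sqrt{p_{\mathbf z}p_{\mathbf y}}.
$$

Theorem 8 of Porcu et al. (2021) asserts that $\mathbf z\mapsto\mathbb P^{\mathbf z}$ is Lipschitz on bounded sets whenever the $W_n$ are independent, lie in $(0,1)$ almost surely, and satisfy (4). The following example meets these conditions.

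**Proposition 2.** *Take two distinct sites, and let the $W_n$ be i.i.d. $\mathrm{Beta}(1,1/2)$. Then $M(\mathbf 0)=\infty$. The set $G=\{\mathbf z\in\mathbb R^2:0<M(\mathbf z)<\infty\}$ has full Lebesgue measure, and for every $\mathbf y\in G$,*

$$
\lim_{\mathbf z\to\mathbf 0,\ \mathbf z\in G}d_H(\mathbb P^{\mathbf z},\mathbb P^{\mathbf y})=\sqrt2. \tag{7}
$$

*Consequently, no version of the posterior is Lipschitz in the Hellinger distance on a neighborhood of $\mathbf 0$.*

## 5 Conclusion and Discussion

For independent, fully supported proportions that exhaust the stick, full support follows from the recursion (6) and elementary convexity.

The conclusion passes to mixtures of such priors, because a ball with positive conditional probability also has positive probability. This covers the hierarchical model of Porcu et al. (2021). There, given $0\le\alpha<1$ and $\vartheta>-\alpha$, the $W_j$ are independent $\mathrm{Beta}(1-\alpha,\vartheta+(j+1)\alpha)$ variables. Their conditional means $(1-\alpha)/(1+\vartheta+j\alpha)$ have infinite sum, so (4) holds conditionally.

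Our proof does use the independence assumed in Theorem 1. For general dependent proportions whose finite-dimensional laws have full support, the route of Section 1.1 remains the natural one.

## Supplementary Material

### Part A. Proof of Theorem 1

Put $S_n=\operatorname{supp}(X_n)$. Since $W_n$ has support $[0,1]$, applying (S2) to (6) gives

$$
te_n+(1-t)x\in S_n\qquad\text{for all }t\in[0,1]\text{ and }x\in S_{n+1}. \tag{8}
$$

Fix $m\ge0$. We claim that

$$
\operatorname{conv}\{e_n,\dots,e_m\}\subseteq S_n,\qquad n=m,m-1,\dots,0.
$$

For $n=m$, use (8) with $t=1$ and any point of $S_{m+1}$, which is nonempty by (S1). For $n<m$, each point of $\operatorname{conv}\{e_n,\dots,e_m\}$ has the form $te_n+(1-t)x$ with $t\in[0,1]$ and $x\in\operatorname{conv}\{e_{n+1},\dots,e_m\}$. By induction $x\in S_{n+1}$, so (8) proves the claim.

Hence $S_0$ contains every finite convex combination of the $e_n$. It is closed, so it contains $\Psi_d$ by (2).

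For the reverse inclusion, (5), independence and (4) give

$$
0\le\mathbb E\Big(1-\sum_{j\ge0}B_j\Big)\le\prod_{j=0}^m\mathbb E(1-W_j)\longrightarrow0\qquad(m\to\infty).
$$

Thus $\sum_jB_j=1$ almost surely. By (1), $\psi^{(B)}$ lies almost surely in the closed set $\Psi_d$, and so $S_0\subseteq\Psi_d$. $\square$

### Part B. Proof of Proposition 2

Let $\theta\in(0,\pi]$ be the distance between the sites, and put $\rho=\psi^{(B)}(\theta)$. The covariance matrix has determinant $D=1-\rho^2$. Almost surely $B_0,B_1>0$, while $e_0=1$ and $e_1(\theta)=\cos\theta<1$. Hence $-1<\rho<1$. By (6), $1-\rho\le2(1-W_0)$, so almost surely

$$
0<D\le4(1-W_0),\qquad 0<f(\mathbf z;B)\le f(\mathbf 0;B)=\frac1{2\pi\sqrt D}.
$$

It follows that

$$
M(\mathbf 0)\ge\frac1{4\pi}\,\mathbb E\big[(1-W_0)^{-1/2}\big]=\frac1{8\pi}\int_0^1\frac{dw}{1-w}=\infty.
$$

By Fatou's lemma, $M(\mathbf z)\to\infty$ as $\mathbf z\to\mathbf 0$. Also, $M$ is positive and integrates to one, so $G$ has full Lebesgue measure.

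Let $\mathbf y,\mathbf z\in G$ and $\delta>0$. The Cauchy–Schwarz inequality, applied on $\{D\ge\delta\}$ and on its complement, gives

$$
\mathbb E\sqrt{p_{\mathbf z}p_{\mathbf y}}
\le\mathbb P^{\mathbf z}(D\ge\delta)^{1/2}+\mathbb P^{\mathbf y}(D<\delta)^{1/2}
\le\big(2\pi\sqrt\delta\,M(\mathbf z)\big)^{-1/2}+\mathbb P^{\mathbf y}(D<\delta)^{1/2}.
$$

Let $\mathbf z\to\mathbf 0$, and then let $\delta\to0$. Since $\mathbb P^{\mathbf y}(D=0)=0$, we obtain (7).

Any version of the posterior agrees with $\mathbb P^{\mathbf z}$ on a set $G'\subseteq G$ of full Lebesgue measure, which is therefore dense. If that version had Lipschitz constant $L$ near $\mathbf 0$, then (7) would give $\sqrt2\le L\|\mathbf y\|$ for all sufficiently small $\mathbf y\in G'$. This is impossible. $\square$

## References

Alegría, A., Bissiri, P. G., Cleanthous, G., Porcu, E., and White, P. (2021). "Multivariate isotropic random fields on spheres: Nonparametric Bayesian modeling and $L^p$ fast approximations." *Electronic Journal of Statistics*, 15(1): 2360–2392.

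Bissiri, P. G. and Ongaro, A. (2014). "On the topological support of species sampling priors." *Electronic Journal of Statistics*, 8(1): 861–882.

Buraczewski, D., Damek, E., and Mikosch, T. (2016). *Stochastic Models with Power-Law Tails: The Equation $X=AX+B$*. Springer.

Ghosal, S. and van der Vaart, A. (2017). *Fundamentals of Nonparametric Bayesian Inference*. Cambridge University Press.

Gil-Leyva, M. F., Lijoi, A., Mena, R. H., and Prünster, I. (2026). "Markov stick-breaking processes." arXiv:2601.16561.

Gneiting, T. (2013). "Strictly and non-strictly positive definite functions on spheres." *Bernoulli*, 19(4): 1327–1349.

Hjort, N. L. (2000). "Bayesian analysis for a generalised Dirichlet process prior." Manuscript, University of Oslo. Posted in 2026 as arXiv:2604.17160.

Hutchinson, J. E. (1981). "Fractals and self similarity." *Indiana University Mathematics Journal*, 30(5): 713–747.

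Ishwaran, H. and James, L. F. (2001). "Gibbs sampling methods for stick-breaking priors." *Journal of the American Statistical Association*, 96(453): 161–173.

Porcu, E., Bissiri, P. G., Tagle, F., Soza, R., and Quintana, F. A. (2021). "Nonparametric Bayesian modeling and estimation of spatial correlation functions for global data." *Bayesian Analysis*. doi:10.1214/20-BA1228.

Schoenberg, I. J. (1942). "Positive definite functions on spheres." *Duke Mathematical Journal*, 9(1): 96–108.

Sethuraman, J. (1994). "A constructive definition of Dirichlet priors." *Statistica Sinica*, 4(2): 639–650.
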